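# Time-Scale Separation in Parallel Pricing: Necessary for Averaged Prices, Unnecessary for Randomly Refreshed Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust pricing algorithm of Yang, Scutari, Palomar and Pesavento averages interference prices with weight $\rho^t$ and moves the users' strategies with stepsize $\gamma^t$. Its analysis requires $\gamma^t/\rho^t\to0$, so the prices, which are costly to communicate, must be the fast variable. We ask whether this is necessary, and give two answers. First, it is necessary for averaging. For every $\theta>0$ there is a two-carrier interference channel on which all small stepsizes with ratio at least $\theta$ and $\sum_t\rho^t=\infty$ fail. From an open set of full-power allocations no limit point is stationary, even with exact prices. Three users suffice when $\theta$ is large. Second, the restriction disappears if the weight $\rho^t$ is replaced by a coin with mean $\rho^t$, so that prices are either fully refreshed or left unchanged. The resulting algorithm converges almost surely to stationary points at every constant ratio, and also at diverging ratios under strong concavity. This covers ergodic sum-rate maximization over SISO and MIMO channels with arbitrary cross gains.

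**Index Terms:** Hopf bifurcation, interference pricing, multi-agent systems, stochastic approximation.

## I. Introduction

In a pricing algorithm, each user of a wireless network maximizes its own rate minus a linear charge for the interference it causes [2]–[5]. The user can measure its own rate locally, but the charges must be reported by other receivers. It is therefore desirable for the prices to change more slowly than the strategies.

The known guarantees for the nonconvex sum-rate problem require the opposite. Prices are renewed after each single-user move in [3] and after each damped parallel move in [4]. To tolerate estimation noise, Yang, Scutari, Palomar and Pesavento [1, Sec. IV-D] keep each user's own utility exact and average the prices with weight $\rho^t$. They require the strategy stepsize to satisfy $\gamma^t/\rho^t\to0$.

There are three reasons to suspect that this condition is an artifact of the proof:

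- The experiments of [1] use $\gamma^t/\rho^t=(t+2)^{-0.01}$, which exceeds $0.9$ for the first ten thousand iterations.
- When the *whole* gradient is averaged, constant ratios are admissible [6]–[8].
- The same price recursion is used in adaptive incentive design with $\gamma^t/\rho^t\to\infty$. There, convergence is proved for strictly convex social costs under additional stability conditions [9].

This paper shows that the condition is essential for price averaging, and that a small change of the algorithm removes it. Specifically: i) no positive lower bound on $\gamma^t/\rho^t$ is compatible with convergence of averaged pricing on all interference channels (Theorem 1); and ii) if the prices are refreshed *with probability* $\rho^t$, instead of *by the fraction* $\rho^t$, proximal best-responses converge without time-scale separation (Theorem 2). To our knowledge, both statements are new.

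The closest positive results restrict how far the iterates may move on outdated information. The asynchronous stochastic scheme of [8] needs a surrogate curvature that grows with $L^2\gamma/\rho$ and with the delay, where $L$ is a Lipschitz constant. In [10] the admissible stepsize shrinks with the delay. The nonconvex analysis of local updates in [11] keeps the product of the stepsize and the number of local steps below a multiple of $1/L$. In Theorem 2 this product is arbitrary. In exchange, we use the convexity of each rate in the interference.

That convexity is also the basis of [3] and [12], and the elementary Lemma 4 below is close to the argument for socially concave games in [13]. Epochs of geometric length come from variance reduction [14], [15].

Sec. II states the problem. Sec. III treats averaged prices, Sec. IV treats random refreshing, and Sec. V concludes. The proofs are in the Appendix.

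## II. Problem Formulation

Each of $I$ users chooses $x_i$ in a subset $\mathcal X_i$ of a Euclidean space. With $\mathcal X=\prod_i\mathcal X_i$, the problem is
$$
\max_{x\in\mathcal X}\ U(x)=\sum_{i=1}^I R_i(x),\qquad R_i(x)=\mathbb E[r_i(x,\xi)].\tag{1}
$$

**Assumptions:**

(a) Each $\mathcal X_i$ is nonempty, compact and convex.

(b) Each $r_i(x,\cdot)$ is integrable. On $\mathcal X$, the norm and the Lipschitz constant of $\nabla r_i(\cdot,\xi)$ are at most $\Lambda(\xi)$, where $\mathbb E[\Lambda^2]<\infty$.

(c) Each $r_i$ is concave in $x_i$. Each $R_i$ is convex in $x_{-i}$ and $\mu$-strongly concave in $x_i$, where $\mu\ge0$.

Write $\nabla U=F+\pi$, where
$$
F_i(x)=\nabla_iR_i(x),\qquad \pi_i(x)=\sum_{j\ne i}\nabla_iR_j(x).
$$
Thus $\pi_i$ is the pricing vector of user $i$. Given prices $f=(f_i)$, the best-response is
$$
\hat x_i(x,f,\tau,\xi)=\arg\max_{z\in\mathcal X_i}\ r_i(z,x_{-i},\xi)+\langle f_i,z\rangle-\tau\|z-x_i\|^2 .\tag{2}
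$$
Let $L>0$ be a Lipschitz constant of $F$ with $L\ge\mu$. We measure stationarity by
$$
S(x)=L\,\big\|\mathrm{Proj}_{\mathcal X}\big(x+\nabla U(x)/L\big)-x\big\| .
$$
This function is Lipschitz and vanishes exactly at the stationary points of (1).

*Example #1:* In a frequency-selective interference channel, $x_i=(p_{i,n})_n\ge0$ has total power at most a given budget, and
$$
r_i=\sum_n\log\Big(1+\frac{|h_{ii,n}|^2p_{i,n}}{\sigma_{i,n}^2+\sum_{j\ne i}|h_{ij,n}|^2p_{j,n}}\Big).
$$
Assumptions (a)–(c) hold if the channel coefficients have finite eighth moments. If no direct gain vanishes almost surely, then $\mu>0$.

*Example #2:* In a MIMO interference channel, $r_i=\log\det(\mathbf I+H_{ii}Q_iH_{ii}^HN_i^{-1})$, where the interference-plus-noise covariance $N_i\succ0$ is affine in $Q_{-i}$. This function is convex in $N_i$ [16], so (a)–(c) hold under the same moment condition. The MIMO multiple-access channel is a special case, by successive decoding.

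## III. Averaged Prices Need Two Time Scales

Consider a deterministic channel with exact prices. The scheme of [1, Sec. IV-D] starts from $f^0=\pi(x^0)$ and iterates
$$
\begin{aligned}
x^t&=x^{t-1}+\gamma^t\big(\hat x(x^{t-1},f^{t-1},\tau^t)-x^{t-1}\big),\\
f^t&=(1-\rho^t)f^{t-1}+\rho^t\pi(x^t),
\end{aligned}\tag{3}
$$
with $\gamma^t,\rho^t\in(0,1]$. We allow the proximal weight $\tau^t\ge0$ to vary with $t$.

**Theorem 1.** *For every $\theta>0$ there are a deterministic two-carrier instance of Example #1, a number $\bar s>0$, and a nonempty set $\mathcal O$, open in the set of full-power allocations, with the following property. If $x^0\in\mathcal O$ and*
$$
\theta\rho^t\le\frac{\gamma^t}{1+2\tau^t}\le\bar s\quad(t\ge1),\qquad\sum_t\rho^t=\infty,\tag{4}
$$
*then no limit point of the sequence $\{x^t\}$ generated by (3) is stationary. For all sufficiently large $\theta$, three users suffice.*

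*Proof:* See Appendix A.

**On Condition (4):** Fix $\tau\ge0$ and any rule with $\gamma^t\to0$, $\sum_t\rho^t=\infty$ and $\liminf\gamma^t/\rho^t>0$. Started from a large enough index, this rule satisfies (4) for some $\theta$.

In particular, take $\gamma^t=(t+t_0)^{-\alpha}$ and $\rho^t=(t+t_0)^{-\beta}$ with $\alpha,\beta\in(1/2,1]$. The range admitted in [1] is $\beta<\alpha$. Every other pair fails on some channel when $t_0$ is large.

**On the mechanism:** The three-user channel is a cascade: user 3 suffers no interference, and user 2 hears only user 3. For any fixed prices the game therefore has a unique equilibrium, reached by three successive best-responses. The failure comes from the averaged prices, which circle a saddle point of the sum-rate. The cycles we construct are small, and we have not minimized the number of users needed for small $\theta$.

## IV. A Randomly Refreshed Pricing Algorithm

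Take $\gamma^t=1$ in (3), so that the step is controlled by the proximal weight. Theorem 1 still applies to this choice. Now replace $\rho^t$ in the price recursion by a Bernoulli variable with mean $\rho^t$. This gives Algorithm 1, which we state for the stochastic problem (1). The period between two refreshes is called an epoch.

> **Algorithm 1: Parallel pricing with random refreshing**
>
> **Data:** deterministic sequences $s_k>0$ and $\rho_k\in(0,1]$; $x\in\mathcal X$. Set $k=0$.
>
> (S.1) Set $y^k=x$. Exchange prices to obtain an estimate $f^k$ of $\pi(y^k)$.
>
> (S.2) Draw a sample $\xi$. For all $i$ in parallel, set $x_i\leftarrow\hat x_i\big(x,f^k,\tfrac1{2s_k},\xi\big)$.
>
> (S.3) Toss a common coin. With probability $1-\rho_k$ go to (S.2). Otherwise set $k\leftarrow k+1$ and go to (S.1).

**Assumption (d):** Each sample in (S.2) and each coin is independent of the past, and $\mathbb E\|f^k-\pi(y^k)\|^2\le\nu_k\le\bar\nu$.

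Define
$$
\theta_k=\frac{s_k}{\rho_k},\qquad\kappa_k=\mu+\frac1{\theta_k},\qquad\lambda_k=\frac{\kappa_k}{(L+1/\theta_k)^2}.
$$
The ratio $\theta_k$ is the stepsize times the expected number of moves made on the same prices.

**Theorem 2.** *Under Assumptions (a)–(d) there is a constant $C$, depending only on problem (1) and $\bar\nu$, such that for all $n$*
$$
\sum_{k<n}\lambda_k\,\mathbb E\,S(y^k)^2\le8\big(\max_{\mathcal X}U-U(y^0)\big)+\sum_{k<n}\Big(Cs_k+\frac{24\nu_k}{\kappa_k}\Big).\tag{5}
$$
*Suppose moreover that*
$$
\sum_k\min\{1,\theta_k\}=\infty,\qquad\sum_ks_k<\infty,\qquad\sum_k\nu_k<\infty.\tag{6}
$$
*Then the following hold almost surely.*

*i) If $\{\theta_k\}$ is bounded, every limit point of the entire sequence of iterates is stationary.*

*ii) If $\mu>0$, every limit point of $\{y^k\}$ is stationary, however fast $\theta_k$ grows.*

*Proof:* See Appendix B.

**Stepsize rules:** For any $\theta>0$, the choice $\rho_k=(k+1)^{-2}$, $s_k=\theta\rho_k$, $\nu_k=O(k^{-2})$ satisfies (6). It requires no knowledge of the channel.

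For a horizon of $n$ epochs, take $s_k=\nu_k=1/n$ and a constant ratio $\theta$. Then (5) gives $\min_{k<n}\mathbb E\,S(y^k)^2=O(1/n)$. This is the usual order for gradient methods, but when $\mu>0$ the constant is uniform over all $\theta\ge1$.

**On the role of the coin:** Periodic refreshing does not have the same property. On $[-1,1]^2$ let
$$
R_1=-\tfrac12x_1^2+10x_1x_2,\qquad R_2=-\tfrac12x_2^2-10x_1x_2 .
$$
Assumptions (a)–(c) hold, and $U=-\|x\|^2/2$. Identify $x$ with $x_1+\mathrm ix_2$, and use epochs of exactly $\lceil\theta/s\rceil$ moves with $\theta=3\pi/20$.

Near the origin, as $s\to0$, an epoch starting at $y$ follows $\dot x=-(1+10\mathrm i)x+10\mathrm iy$ for time $\theta$. It multiplies $y$ by $\mathrm i(10+e^{-\theta})/(1+10\mathrm i)$, whose modulus exceeds one. So for small $s$ the only stationary point is repelling.

**Implementation issues:** The common coin can be a shared pseudorandom sequence. Between refreshes no messages pass between links, and (S.2) is the proximal waterfilling problem treated in [1]. Under fading, the users can hold $y^k$ for $m_k$ slots while the receivers average their sampled prices. A single exchange then gives $\nu_k=O(1/m_k)$.

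## V. Conclusions

For averaged pricing, the condition $\gamma^t/\rho^t\to0$ cannot be replaced by any positive ratio that is independent of the channel. Replacing the averaging weight by a coin with the same mean removes the restriction and needs only one price exchange per epoch. The proof relies on all prices being refreshed together. We have not settled the case in which each receiver uses its own coin.

## Appendix

The notation in the two parts is independent.

### A. Proof of Theorem 1

We derive a three-dimensional differential equation for the prices, show that it has an attracting cycle, and then show that (3) follows this cycle.

We use the following form of Hopf's theorem [17, Chs. 3 and 5]. Let $\Phi_a$ be a smooth family of odd vector fields near $0\in\mathbb R^3$. Suppose $D\Phi_a(0)$ has one negative eigenvalue and a nonreal pair that crosses the imaginary axis with nonzero speed at $a_0$. At $a_0$, let $q,\ell$ be right and left eigenvectors for one member of the pair, and let $N$ be the coefficient of $\zeta^2\bar\zeta$ in $\Phi_{a_0}(\zeta q+\bar\zeta\bar q)$. If $c_1=\ell^TN/\ell^Tq$ has negative real part, then:

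**(H)** For every $r>0$ there are values of $a$ arbitrarily close to $a_0$ for which $\dot g=\Phi_a(g)$ has an asymptotically stable periodic orbit $\Gamma$ in the ball $\|g\|<r$. Every orbit starting close enough to $0$ stays in this ball and tends to $\Gamma$, unless it starts on a curve tangent at $0$ to the real eigenvector.

**Two-carrier channels.** Take two identical carriers, labeled $\pm$. The direct gains are $1$, the cross gains are $G_{ij}=|h_{ij}|^2$ with $G_{ii}=0$, and the budgets are $2P_i$. The noise variances are
$$
\sigma_i^2=1-P_i-\sum_jG_{ij}P_j .
$$
All our channels will satisfy
$$
\sigma_i^2>0,\qquad P_i\le\tfrac1{20},\qquad\sum_jG_{ji}P_j\le\tfrac12 .\tag{7}
$$

Write a full-power allocation as $p_{i,\pm}=P_i\pm u_i$, and let $w=(\mathbf I+G)u$. The total received powers are then $1\pm w_i$. Put
$$
\alpha_P(v)=\frac v{(1-P)^2-v^2},\qquad\alpha=\alpha_0,\qquad\phi_j=\alpha_{P_j}(w_j-u_j)-\alpha(w_j).
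$$
The prices are
$$
\pi_{i,\pm}=\sum_jG_{ji}\Big(\frac1{1\pm w_j}-\frac1{1\pm w_j-p_{j,\pm}}\Big),
$$
so that
$$
\tfrac12(\pi_{i,+}-\pi_{i,-})=(G^T\phi)_i,\qquad\tfrac12\,\partial U/\partial u_i=(G^T\phi)_i-\alpha(w_i).\tag{8}
$$

Let $z_i=(f_{i,+}-f_{i,-})/2$. Call a state *regular* if $|u_i|\le P_i/20$ and $|w_i|,|z_i|\le1/20$ for all $i$. At regular states, (7) gives $\pi_{i,\pm}\ge-3/4$. Hence $f_{i,\pm}\ge-3/4$ as long as all states so far have been regular.

In that case the best-response uses full power. Otherwise it would lower the power on some carrier, where the partial derivative of the objective in (2) would be at least $1/(1\pm w_i)-3/4>0$, a contradiction.

The best-response is therefore the projection of $u_i+d_i$ onto $[-P_i,P_i]$, where
$$
\alpha(w_i+d_i)+2\tau d_i=z_i .\tag{9}
$$
The point $w_i+d_i$ lies between $w_i$ and $\alpha^{-1}(z_i)$, and $1\le\alpha'\le2$ on this interval. The mean value theorem gives
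$$
d_i=\frac{\beta_i}{1+2\tau}\big(\alpha^{-1}(z_i)-w_i\big),\qquad\beta_i\in[1,2].\tag{10}
$$

**Two families of networks.** Let
$$
A=\begin{pmatrix}1&a&b\\0&1&b\\0&0&1\end{pmatrix},\qquad A^{-1}=\begin{pmatrix}1&-a&(a-1)b\\0&1&-b\\0&0&1\end{pmatrix}.
$$

*Clustered family.* Take $b=\sqrt5$, $a$ near $2$, and a large integer $K$. There are three clusters of users, of sizes $n_1=K^2$ and $n_2=n_3=K^4$. For distinct users $i$ in cluster $k$ and $j$ in cluster $l$, set
$$
G_{ij}=\frac{KA_{kl}}{\sqrt{n_kn_l}}\quad(k\ne l),\qquad G_{ij}=\frac{K-1}{n_k-1}\quad(k=l).
$$
The values of $P_i$ in the three clusters are $P_{(1)}=1/(2K)$ and $P_{(2)}=P_{(3)}=1/(10K^2)$. In cluster 1,
$$
\sigma_i^2=\tfrac12-\tfrac{a+b}{10}>0,\qquad\sum_jG_{ji}P_j=\tfrac{K-1}{2K}.
$$
In the other clusters these two quantities are $1-O(1/K)$ and $O(1/K)$. So (7) holds for large $K$.

*Three-user family.* Take $b=\sqrt7$, $a$ near $4$, $G=A-\mathbf I$, and $P_i=P$ small. Here we set $K=1$ and $n_k=1$.

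In both families let $\epsilon_k=\sqrt{n_1/n_k}$. A *symmetric* state has $u_i=\epsilon_ky_k/K$ and $z_i=\epsilon_kg_k$ throughout cluster $k$, where $y,g\in\mathbb R^3$. With $\omega=Ay$, substitution gives
$$
w_i=\epsilon_k\omega_k,\qquad\alpha^{-1}(z_i)=\epsilon_kh^K_k(g),\qquad(G^T\phi)_i=\epsilon_k\Pi_k^K(y),
$$
where $h_k^K(g)=\alpha^{-1}(\epsilon_kg_k)/\epsilon_k$, $\Pi^K=(A^T-\mathbf I/K)\Psi^K$, and
$$
\Psi_k^K=\frac K{\epsilon_k}\Big[\alpha_{P_{(k)}}\big(\epsilon_k(\omega_k-y_k/K)\big)-\alpha(\epsilon_k\omega_k)\Big].
$$

For three users put $(h,\Pi)=(h^1,\Pi^1)$. For the clustered family, $(h^K,\Pi^K)$ converges uniformly near $0$, as $K\to\infty$, to
$$
h(g)=\big(\alpha^{-1}(g_1),g_2,g_3\big)^T,\qquad
\Pi(y)=A^T\Big(\frac{\omega_1-y_1(1+\omega_1^2)}{(1-\omega_1^2)^2},\,-y_2,\,-y_3\Big)^T .
$$
In both cases define the odd vector field
$$
\Phi(g)=\Pi\big(A^{-1}h(g)\big)-g .
$$
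It describes the averaged prices when the users are at equilibrium.

**Lemma 3.** *The field $\Phi$ has property (H) in the clustered family, and in the three-user family for small $P>0$. In each case there is a vector $y^\circ$ such that $D\Pi(0)y^\circ$ is not a multiple of the real eigenvector of $D\Phi(0)$.*

*Proof:* Let $\mathbf e_k$ denote the coordinate vectors.

*Clustered family.* We have
$$
\Pi(y)=A^T\big[-y+\mathbf e_1(\omega_1+2\omega_1^3-3\omega_1^2y_1)\big]+O(\|y\|^5).
$$
The first column of $A^{-1}-\mathbf e_1\mathbf e_1^T$ vanishes, and $h$ changes only the first coordinate. Hence
$$
\Phi(g)=Jg+(1,a,b)^T\big(2g_1^3-3g_1^2(A^{-1}g)_1\big)+O(\|g\|^5),
$$
where
$$
J=-\mathbf I-A^T(A^{-1}-\mathbf e_1\mathbf e_1^T)=\begin{pmatrix}-1&a&-(a-1)b\\0&a^2-2&-(a^2-a-1)b\\0&(a-1)b&8-5a\end{pmatrix}.
$$
One eigenvalue is $-1$, with eigenvector $\mathbf e_1$. The lower block has trace $(a-2)(a-3)$, and its determinant is $1$ at $a_0=2$. So the crossing condition holds.

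For the eigenvalue $\mathrm i$ take
$$
q=\big(\tfrac{1+3\mathrm i}2,\ 2+\mathrm i,\ \sqrt5\big)^T,\qquad\ell=\big(0,\ 2+\mathrm i,\ -\sqrt5\big)^T .
$$
Then $(A^{-1}q)_1=-\mathrm iq_1$ and $\ell^T(1,2,\sqrt5)^T=\tfrac12\ell^Tq$. The coefficients of $\zeta^2\bar\zeta$ in $g_1^3$ and $g_1^2(A^{-1}g)_1$ are $3|q_1|^2q_1$ and $-\mathrm i|q_1|^2q_1$. Thus
$$
c_1=\tfrac12(6+3\mathrm i)|q_1|^2q_1=\tfrac{15}8(-1+7\mathrm i),
$$
which has negative real part. Finally, $D\Pi(0)\mathbf e_3=(b,ab,4)^T$, so we may take $y^\circ=\mathbf e_3$.

*Three-user family.* The formulas are smooth in $P$ at $P=0$, and the hypotheses of Hopf's theorem persist under perturbation, with $a_0$ moving continuously. It suffices to check them at $P=0$.

Since $\Phi_1=-g_1$, the plane $g_1=0$ is invariant and the transverse eigenvalue is $-1$. On this plane put $w_k=\alpha^{-1}(g_k)$ and $v=aw_2-(a-1)bw_3$. Then
$$
\Phi_2=a\,\alpha(v)-g_2,\qquad\Phi_3=b\big(\alpha(v)+\alpha(bw_3)-g_2\big)-g_3 .
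$$
The Jacobian has trace $(a-3)(a-4)$. At $a_0=4$ it equals $\begin{pmatrix}15&-12b\\3b&-15\end{pmatrix}$, with determinant $27$.

For a planar field without quadratic terms, $\operatorname{Re}c_1$ has the sign of the mean of the quadratic part of the divergence along an orbit of the linearization [18, Eq. (3.4.11)]. Here the divergence is
$$
\frac{16\alpha'(v)}{\alpha'(w_2)}+\frac{7\alpha'(bw_3)-21\alpha'(v)}{\alpha'(w_3)}-2,
$$
with quadratic part
$$
3\big[-5(4g_2-3bg_3)^2-16g_2^2+63g_3^2\big].
$$
Along a linear orbit the derivatives of $g_2^2$ and $g_3^2$ have mean zero. This makes the means of $g_2^2$, $g_2g_3$, $g_3^2$ proportional to $4b$, $5$, $b$. The mean of the bracket is then a positive multiple of $-35b-64b+63b<0$.

Finally, $D\Pi(0)\mathbf e_1=-(0,a,b)^T$ lies in the invariant plane, so we may take $y^\circ=\mathbf e_1$. ∎

**Proof of Theorem 1.** Put $s^t=\gamma^t/(1+2\tau^t)$, and assume $2K\bar s\le1$. In the three-user family, fix $P$ as in Lemma 3. Constants $C$ are independent of $K$ and of the stepsizes, and are locally uniform in $a$. Constants $C_K$ may depend on $K$. Steps 1 and 2 are valid while the states are regular. Step 4 shows, by induction on $t$, that they remain so.

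*Step 1: clusters stay together.* Let $\Delta$ denote the difference between two users of one cluster, and let $\chi\le1/(K+1)$ be their mutual gain. Then $\Delta w=(1-\chi)\Delta u$. For large $K$,
$$
|\Delta(G^T\phi)|=\chi|\Delta\phi|\le\tfrac12|\Delta u| .
$$
By (9), for some $\beta\in[1,2]$,
$$
\Delta(u+d)=\Big(1-\frac{\beta(1-\chi)}{\beta+2\tau}\Big)\Delta u+\frac{\Delta z}{\beta+2\tau}.
$$
Since $\beta(1-\chi)\ge1/2$, the bounds $|\Delta u|\le\eta$ and $|\Delta z|\le\eta/2$ imply $|\Delta(u+d)|\le\eta$. Projection and convex combinations preserve these bounds. So if $|\Delta u^0|\le\eta$ for all such pairs, both bounds hold at all times.

From now on, define $(y^t,g^t)$ using one representative user from each cluster. Their updates differ from those at the corresponding symmetric state by at most $C_K\eta s^t$ and $C_K\eta\rho^t$, respectively.

*Step 2: the strategies track the prices.* Define
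$$
e^t=y^t-A^{-1}h^K(g^t),\qquad\|e\|_*=\max\{|e_1|/100,\ |e_2|/10,\ |e_3|\}.
$$
In both families $\|(A-\mathbf I)e\|_*\le\frac12\|e\|_*$, and hence $|(Ae)_k|\le150\|e\|_*$.

Projection onto $[-P_i,P_i]$ preserves the sign of the displacement $d_i$ and leaves its magnitude at least $\min\{|d_i|,P_i/2\}$. So by (10), at a symmetric state, $y_k$ changes by $-s^tm_k(Ae)_k$, where
$$
\min\Big\{K,\frac c{\|e\|_*}\Big\}\le m_k\le2K,\qquad c=\min_k\frac{KP_{(k)}}{300\,\epsilon_k}.
$$
In the clustered family $c=1/3000$ for every $K$. Since $s^tm_k\le1$ and $h^K$ is 1-Lipschitz, we obtain
$$
\|e^t\|_*\le\|e^{t-1}\|_*-\frac{s^t}2\min\{K\|e^{t-1}\|_*,c\}+C\|g^t-g^{t-1}\|+C_K\eta s^t .\tag{11}
$$
The same estimate, without the term $C\|g^t-g^{t-1}\|$, bounds $\|y^t-A^{-1}h^K(g^{t-1})\|_*$.

Let $o_K$ be the uniform distance between $(h^K,\Pi^K)$ and $(h,\Pi)$ on a fixed neighborhood of $0$. It is zero for three users. The price recursion becomes
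$$
g^t=g^{t-1}+\rho^t\big(\Phi(g^{t-1})+E^t\big),\qquad\|E^t\|\le C\big(\|e^{t-1}\|_*+o_K\big)+C_K\eta .\tag{12}
$$

*Step 3: choice of constants.* Let $\Theta=c\theta$ in the clustered family and $\Theta=1$ for three users. Make the following choices in order.

1. Choose $r>0$ so small that, whenever $\|g^{t-1}\|$, $\|e^{t-1}\|_*$, $o_K$ and $C_K\eta$ are at most $r$, the states at times $t-1$ and $t$ are regular and $C\|g^t-g^{t-1}\|\le\rho^t\Theta/8$.

2. Choose $a$ and $\Gamma$ by (H). Choose a neighborhood $\mathcal N$ of $\Gamma$ on which $\|\Phi\|\ge\varphi_0>0$.

3. Let $Z$ be the closed ball with center $\varepsilon D\Pi(0)y^\circ$ and radius $C_1\varepsilon^2$. Here $C_1$ is the constant found in Step 4, which does not depend on $\varepsilon$ or on the later choices. By Lemma 3, for small $\varepsilon$ every orbit starting in $Z$ stays in $\|g\|<r$ and tends to $\Gamma$. Fix such an $\varepsilon$, small compared with $r$.

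4. Choose $\delta'>0$ so that every sequence of the form (12) that starts in $Z$ and has $\|E^t\|,\rho^t\le\delta'$ and $\sum_t\rho^t=\infty$ stays in $\|g\|<r$ and eventually remains in $\mathcal N$.

   To see that $\delta'$ exists, take a compact neighborhood $\mathcal N'$ of $\Gamma$, attracted to $\Gamma$, whose forward orbit lies compactly inside $\mathcal N$ and the ball. For some $T\ge1$, the flow at all times in $[T,2T]$ maps $Z\cup\mathcal N'$ into the interior of $\mathcal N'$. Now apply Grönwall's inequality on successive blocks with $\sum\rho^t\in[T,2T]$.

5. Choose $\delta\le\varepsilon^2$, small compared with $\delta'$ and $\varphi_0$. Then take $K$ large in the clustered family, or $\theta$ large for three users, so that
$$
o_K\le\delta,\qquad m_*:=\min\{K\delta,c\}\ge\Theta/\theta .
$$

6. Choose $\eta$ with $C_K\eta\le\min\{\delta,m_*/8\}$. Choose $\bar s\le\min\{1/(2K),\theta\delta\}$.

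Let $\mathcal O$ consist of the full-power allocations whose coordinates $u_i$ differ by less than $\eta/2$ from those of the symmetric allocation with $y=\varepsilon y^\circ$.

*Step 4: conclusion.* By (4), $\rho^t\Theta\le s^tm_*$. So (11) gives
$$
\|e^t\|_*\le\|e^{t-1}\|_*-\frac{s^t}2\min\{K\|e^{t-1}\|_*,c\}+\frac{s^tm_*}4 .
$$
The right side is increasing in $\|e^{t-1}\|_*$. Therefore $\|e^t\|_*$ decreases by at least $\rho^t\Theta/4$ per step while it exceeds $\delta$, and it stays at most $\delta$ afterwards.

Initially $\|e^0\|_*=O(\varepsilon)$ and $g^0=\varepsilon D\Pi(0)y^\circ+O(\varepsilon^2)$. So the first phase has $\sum\rho^t=O(\varepsilon)$. During this phase, (12) gives
$$
\|g^t-g^{t-1}\|\le C\rho^t(\|g^{t-1}\|+\varepsilon),
$$
and hence $g$ moves by $O(\varepsilon^2)$. The implied constants depend only on $\Theta$, $h$ and $\Pi$. They determine $C_1$ so that the first phase ends with $g^t\in Z$.

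From then on $\|E^t\|\le C\delta\le\delta'$. Thus $g^t$ stays in $\|g\|<r$, all states are regular, and eventually $g^t\in\mathcal N$.

For the representative $i$ of cluster $k$, (8) gives
$$
\frac1{2\epsilon_k}\frac{\partial U}{\partial u_i}(x^t)=\Phi_k(g^t)+O(\delta).
$$
The vector of these three quantities eventually has norm at least $\varphi_0/2$. Every limit point has $|u_i|<P_i$, so stationarity would force this vector to vanish. Hence no limit point is stationary. ∎

### B. Proof of Theorem 2

We need two preliminary results. Below, $C$ denotes constants depending only on problem (1) and $\bar\nu$.

**Lemma 4.** *For all $x,y\in\mathcal X$,*
$$
\langle F(x)+\pi(y),x-y\rangle\le U(x)-U(y)-\tfrac\mu2\|x-y\|^2 .
$$

*Proof:* Assumption (c) gives
$$
\begin{aligned}
R_i(x)-R_i(y_i,x_{-i})&\ge\langle F_i(x),x_i-y_i\rangle+\tfrac\mu2\|x_i-y_i\|^2,\\
R_i(y_i,x_{-i})-R_i(y)&\ge\sum_{j\ne i}\langle\nabla_jR_i(y),x_j-y_j\rangle .
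\end{aligned}
$$
Add these inequalities and sum over $i$. ∎

Fix an epoch and drop the index $k$. Write $y=y^k$ and $y^+=y^{k+1}$. Let $\mathbb E_k$ denote expectation conditional on the past, including $f=f^k$. The next lemma says that, on average, an epoch acts as one *implicit* step of length $\theta$, whether or not the moves within it converge.

**Lemma 5.** *For every $z\in\mathcal X$ determined by the past,*
$$
\frac{\mathbb E_k\|y^+-z\|^2-\|y-z\|^2}{2\theta}\le\mathbb E_k\langle F(y^+)+f,\,y^+-z\rangle+Cs(1+\|f\|).\tag{13}
$$

*Proof:* Let $x^0=y,x^1,x^2,\dots$ be obtained by repeating (S.2) indefinitely with prices $f$. Then $y^+=x^T$, where $T$ is independent of this sequence and $\mathbb P(T=n+1)=\rho(1-\rho)^n$.

Put $d^n=x^{n+1}-x^n$ and $g_i=\nabla_ir_i(x_i^{n+1},x_{-i}^n,\xi)+f_i$. Optimality in (2) gives
$$
\langle sg-d^n,z-x^{n+1}\rangle\le0\quad\text{for all }z\in\mathcal X.
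$$
Consequently,
$$
\|d^n\|\le Cs\big(\Lambda(\xi)+\|f\|\big),\qquad\|x^{n+1}-z\|^2-\|x^n-z\|^2\le2s\langle g,x^{n+1}-z\rangle .\tag{14}
$$

Let $\zeta=(\nabla_ir_i(x^n,\xi))_i-F(x^n)$, which has conditional mean zero. By Assumption (b) and compactness,
$$
\langle g-F(x^{n+1})-f,\ x^{n+1}-z\rangle\le\langle\zeta,x^n-z\rangle+C\big(1+\Lambda(\xi)\big)\|d^n\| .
$$
So $a_n=\mathbb E_k\|x^n-z\|^2$ satisfies
$$
a_{n+1}-a_n\le2s\,\mathbb E_k\langle F(x^{n+1})+f,x^{n+1}-z\rangle+Cs^2(1+\|f\|).
$$
Multiply by $\rho(1-\rho)^n$ and sum over $n\ge0$. Summation by parts turns the left side into $\rho(\mathbb E_k\|y^+-z\|^2-a_0)$. Dividing by $2s$ gives (13). ∎

**Proof of Theorem 2.** Put
$$
\delta^2=\mathbb E_k\|y^+-y\|^2,\quad\Delta=\mathbb E_kU(y^+)-U(y),\quad e=\|f-\pi(y)\|,\quad r=\|z-y\| .
$$
The left side of (13) is at least $\delta^2/(2\theta)-r\delta/\theta$. On the right side, split $y^+-z=(y^+-y)-(z-y)$. Apply Lemma 4 to the first part and the Lipschitz property of $F$ to the second. This yields
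$$
\langle\nabla U(y),z-y\rangle+\frac\kappa2\delta^2\le\Delta+e(\delta+r)+\Big(L+\frac1\theta\Big)r\delta+Cs(1+\|f\|).
$$
Since $\kappa\le1/\lambda$, Young's inequality gives
$$
e\delta\le\frac{\kappa\delta^2}8+\frac{2e^2}\kappa,\qquad er\le\frac{e^2}\kappa+\frac{r^2}\lambda,\qquad\Big(L+\frac1\theta\Big)r\delta\le\frac{\kappa\delta^2}4+\frac{r^2}\lambda .
$$

Now choose
$$
z=y+\tfrac{\lambda L}4\Big(\mathrm{Proj}_{\mathcal X}\big(y+\nabla U(y)/L\big)-y\Big).
$$
This point lies in $\mathcal X$ because $\lambda L\le1$. It satisfies $r=\lambda S(y)/4$ and, by the projection inequality, $\langle\nabla U(y),z-y\rangle\ge\lambda S(y)^2/4$. Combining these bounds,
$$
\frac\lambda8S(y)^2+\frac\kappa8\delta^2\le\Delta+\frac{3e^2}\kappa+Cs(1+\|f\|).\tag{15}
$$
Taking expectations and summing over epochs proves (5).

Now assume (6). In both cases i) and ii), $\inf_k\kappa_k>0$ and
$$
M=\sup_k\frac{L+1/\theta_k}{\kappa_k}<\infty .
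$$
Thus $\lambda_k\ge1/(M^2\kappa_k)$. Also $1/\kappa_k\ge\min\{1,\theta_k\}/(1+\mu)$, so $\sum_k\lambda_k=\infty$. Summing the expectation of (15) over all $k$ shows that, almost surely,
$$
\sum_k\lambda_kS(y^k)^2<\infty,\qquad\sum_k\kappa_k\|y^{k+1}-y^k\|^2<\infty,\qquad\sum_k\delta_k^2<\infty .\tag{16}
$$
In particular, $\liminf_kS(y^k)=0$.

Suppose that $\limsup_kS(y^k)>2\varepsilon>0$. Then there are infinitely many disjoint intervals $[k_1,k_2)$ on which $S(y^k)\ge\varepsilon$, with $S(y^{k_1})>2\varepsilon$ and $S(y^{k_2})<\varepsilon$. Let $L_S$ be a Lipschitz constant of $S$. With sums taken over such an interval, the Cauchy–Schwarz inequality gives
$$
\frac{\varepsilon^2}{L_S^2}\le\Big(\sum\frac1{\kappa_k}\Big)\sum\kappa_k\|y^{k+1}-y^k\|^2\le\frac{M^2}{\varepsilon^2}\Big(\sum\lambda_kS(y^k)^2\Big)\sum\kappa_k\|y^{k+1}-y^k\|^2 .
$$
The right side tends to zero by (16), a contradiction. Hence $S(y^k)\to0$ almost surely in both cases, which proves ii).

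For i), it remains to control the iterates within an epoch. By compactness,
$$
\|x^{n+1}-y\|^3-\|x^n-y\|^3\le3\|x^n-y\|^2\|d^n\|+C\|d^n\|^2 .
$$
Sum this over $n<T$, and use (14), $\mathbb P(T>n)=(1-\rho)^n$, and
$$
\sum_{n\ge0}(1-\rho)^n\,\mathbb E_k\|x^n-y\|^2\le\frac{\delta^2}\rho .
$$
This gives
$$
\mathbb E_k\max_{n\le T}\|x^n-y^k\|^3\le C\big(1+\|f^k\|^2\big)\,\theta_k\,(\delta_k^2+s_k).
$$
The sequence $\{f^k\}$ is almost surely bounded, because $\sum_k\nu_k<\infty$. If $\{\theta_k\}$ is bounded, the right side is therefore almost surely summable. By Markov's inequality and the conditional Borel–Cantelli lemma, the largest distance from $y^k$ during epoch $k$ tends to zero almost surely. Since $S$ is Lipschitz, it tends to zero along the entire sequence of iterates. ∎
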